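# Learning the Slope of a Monopoly Model: Convergence and Cooperation without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller that ignores its competitors may fix the intercept of a linear demand model, estimate the slope from its own sales, and charge the price that is optimal for the fitted model. Cooper, Homem-de-Mello, and Kleywegt (2015) proved that two symmetric sellers who do this, with correct intercepts and a simple averaging estimator, converge to the prices that maximize joint revenue. They left asymmetric sellers and least squares open. We settle both cases and show that the cooperative character of the limit does not come from symmetry. In every linear market for substitutes with known intercepts, prices converge almost surely to a deterministic limit. The number of sellers, their costs, and their finite price caps are arbitrary, and each seller may use its own weighted estimator, including least squares. If the market is connected, caps exceed costs, and all demands are positive when everyone prices at cost, then the limit is Pareto efficient for the sellers among prices between costs and caps. With i.i.d. noise and slack caps, prices obey a central limit theorem at rate $k^{-1/2}$, however strong the omitted competition. In connected markets with zero costs and nonbinding caps, least squares sellers lose only $O(\log T)$ in expected weighted revenue over $T$ periods. The convergence theorem also covers nonlinear demand systems such as logit.

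## 1 Introduction

Pricing systems often describe a seller's demand as a function of its own price alone. The parameters of such a monopoly model are estimated from sales that also depend on competitors' prices. Those prices may in turn come from similar systems, so the sellers' estimation errors feed into one another.

Cooper, Homem-de-Mello, and Kleywegt (2015), henceforth CHK, studied this feedback. Their main result, Theorem 1, concerns sellers that know the intercept of a linear demand function and estimate its slope. It states that prices converge almost surely to the cooperative solution, although neither seller observes the other. The setting has four restrictions:

[A] There are two sellers, with identical linear demand functions and zero costs.

[B] Both sellers use the equally weighted average of their observed slopes.

[C] Estimates are truncated at bounds that do not exclude the cooperative solution.

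[D] The two bounds are close enough to each other, as specified by CHK's inequality (32).

CHK report simulations suggesting convergence with asymmetric sellers and with least squares, but prove neither. They also observe that with asymmetric sellers the candidate limit need not maximize joint revenue. One might therefore suspect that cooperation is an accident of symmetry.

We remove all four restrictions. In linear markets for substitutes, the limit turns out to be the price vector at which no seller would like *all* prices to be scaled by a common factor. If the market is connected and the sellers can operate above cost, this vector lies on the sellers' Pareto frontier. Asymmetry affects only which point of the frontier is selected.

Section 2 gives the model and summarizes the results, Section 3 discusses earlier work, Section 4 contains the analysis, and Section 5 concludes. The remaining proofs are in the Appendix. Equation numbers attributed to CHK refer to their manuscript of June 13, 2014.

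## 2 Preliminaries and Overview of Results

There are $n$ sellers. Seller $i$ has unit cost $c_i\ge0$, expected demand $d_i(p)$ at prices $p\in\mathbb R^n_+$, and expected profit $g_i(p)=(p_i-c_i)d_i(p)$. In period $k+1$, for $k=0,1,\dots$, the sellers charge $p^k$ and seller $i$ observes
$$d_i^{k+1}=d_i(p^k)+\varepsilon_i^{k+1}.$$
The noise is adapted to a filtration $\{\mathcal F^k\}$, and throughout we assume
$$\mathbb E[\varepsilon_i^{k+1}\mid\mathcal F^k]=0,\qquad \mathbb E[(\varepsilon_i^{k+1})^2\mid\mathcal F^k]\le M .$$
It may be correlated across sellers. Vector inequalities, including strict ones, hold in every component. We write $t_+=\max\{t,0\}$, and w.p.1 means with probability 1.

**Modeling Error.** Seller $i$ models its demand as $a_i-x_ip_i$. It fixes the intercept $a_i>0$ and requires its slope estimate to satisfy $x_i\ge b_i$, for some $b_i>0$. The optimal price in this model is
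$$\phi_i(x_i)=\frac{c_i}{2}+\frac{a_i}{2x_i}.$$
The bound on the slope amounts to a price cap $\bar p_i=\phi_i(b_i)$, so prices lie in $\mathcal P=\prod_i(c_i/2,\bar p_i]$.

**Assumption 1.** Each $d_i$ is continuous, is nondecreasing in $p_j$ for $j\ne i$, and satisfies $d_i(0)>a_i/2$.

Thus the products are substitutes, and no seller overestimates its intercept by a factor of two or more. The main example is a *linear market*, in which the intercepts are correct and
$$d(p)=a-Bp,\qquad B_{ij}\le0\ \text{ for } i\ne j .$$
As in CHK, this formula is used at all prices. We do not assume symmetry or diagonal dominance. A linear market is *connected* if every nonempty proper set $I$ of sellers admits $i\in I$ and $j\notin I$ with $B_{ij}<0$.

**Modeling Error with Learning.** The slope observed by seller $i$ in period $k+1$ is $\tilde x_i^{k+1}=(a_i-d_i^{k+1})/p_i^k$. Starting from a given $y_i^0\ge b_i$, the seller computes
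$$x_i^k=\max\{y_i^k,b_i\},\qquad p_i^k=\phi_i(x_i^k),\qquad y_i^{k+1}=(1-\gamma_i^k)z_i^k+\gamma_i^k\tilde x_i^{k+1}.\tag{1}$$
Each seller uses either $z_i^k=x_i^k$, which carries the truncated estimate forward, or $z_i^k=y_i^k$, which truncates only when setting the price.

**Assumption 2.** Each $\gamma_i^k\in[0,1]$ is $\mathcal F^k$-measurable. W.p.1, $\sum_k(\gamma_i^k)^2<\infty$, and $\sum_k\gamma_i^k=\infty$ whenever $\inf_kp_i^k>0$.

No relation between different sellers' step sizes is required. A *weighted estimator* has
$$\gamma_i^k=\frac{w_i(p_i^k)}{W_i^{k+1}},\qquad W_i^{k}=\sum_{j=0}^{k-1}w_i(p_i^j),$$
where $w_i:(0,\bar p_i]\to(0,\infty)$ is bounded and continuous. Such estimators satisfy Assumption 2. Indeed, $(\gamma_i^k)^2\le(\sup w_i)(1/W_i^k-1/W_i^{k+1})$ for $k\ge1$, and $\inf_kp_i^k>0$ implies $\inf_k(k+1)\gamma_i^k>0$.

The choice $w_i\equiv1$, $z_i^k=x_i^k$, $c=0$ gives CHK's recursion (27), with $x_i^k=-\widehat\alpha_i^k$. The choice $w_i(s)=s^2$ gives *least squares*. In that case $y_i^k$ is exactly the ordinary least squares estimate if $z_i^k=y_i^k$.

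**Modeling Error Equilibrium.** A seller that charges $s>c_i/2$ forecasts demand
$$f_i(s)=a_i-s\,\phi_i^{-1}(s)=\frac{a_i(s-c_i)}{2s-c_i}.$$
The function $f_i$ is nondecreasing and is at most $a_i/2$. The expected forecast error is $G_i(p)=d_i(p)-f_i(p_i)$.

Extending CHK's terminology, we call $p\in\mathcal P$ a *modeling error equilibrium* (MEE) if, for every $i$,
$$G_i(p)\ge0,\quad\text{with equality if } p_i<\bar p_i .$$
At an MEE every forecast is correct, except that a seller at its cap may sell more than it predicts. An MEE is *unconstrained* if $G(p)=0$.

**Overview of Main Results.** Theorem 1 shows that, under Assumptions 1 and 2, all limit points of the prices lie between the least and greatest MEE. It also shows that the MEE is unique in linear and logit markets, among others. Theorems 2–4 concern linear markets, under the further conditions stated in each. They establish the efficiency of the limit, a central limit theorem, and a finite-time bound for least squares. Proposition 1 extends convergence and weak efficiency to zero-cost sellers who know the shape of a nonlinear demand curve.

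## 3 Literature Review

The closest earlier work is Section 4.2 of CHK, which builds on the misspecified duopoly models of Kirman (1975, 1983). We take from CHK the model, the equilibrium concept, and the use of the Robbins–Siegmund lemma. Their proof rests on a quadratic norm adapted to two symmetric sellers with a common step size. We know of no later extension of their theorem to asymmetric sellers or least squares.

Recent work lets sellers estimate the intercept as well as the slope. Baek, Farias, and Wu (2026) analyze a fluid limit for symmetric sellers. They identify initial exploration patterns that lead to prices above the Nash equilibrium, and a symmetric limiting regime that can yield the monopoly price. Wu and Zeevi (2026) obtain path-dependent limits under sublinear exploration and Nash prices under persistent exploration. Their simulations suggest that near-collusive outcomes depend on symmetric exploration. Light and Wang (2026) prove, under stability conditions, convergence to a conjectural variations equilibrium determined by the design of the price experiments. In those models the outcome depends on how sellers explore. Our sellers have more prior information, and in linear markets they reach one limit without exploration and from every initial condition.

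The efficiency result uses an idea of Roemer (2010). He calls an action profile a *Kantian equilibrium* if no player wishes all actions to be multiplied by a common factor, and he proves that such profiles are efficient under monotone externalities. What we add is that self-interested slope estimation converges to such a profile.

Several proof ideas also have established sources. Tsitsiklis (1994) used monotonicity to handle unrelated step sizes in stochastic approximation, and Milgrom and Roberts (1990) bounded adaptive play by extremal equilibria. Comparing upper and lower limits as subsolutions and supersolutions follows Barles and Perthame (1987). Our uniqueness arguments are of the types found in Krasnosel'skii (1964) and Berry, Gandhi, and Haile (2013). Theorem 3 follows the usual linearization approach to asymptotic normality (Fabian 1968). The Lyapunov function for Theorem 4 is adapted from recursive identification (Ljung 1977). Logarithmic regret is known for a monopolist who knows one point of its demand curve (Keskin and Zeevi 2014).

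## 4 Dynamics of the Slope Estimates

### 4.1 The Case with Substitute Products

**Convergence.** We use two alternative conditions for uniqueness.

(U1) For each $i$, if $d_i(p)\le a_i/2$, then $d_i(tp)<d_i(p)$ for all $t>1$.

(U2) Total demand $\sum_id_i(p)$ is strictly decreasing in each price.

Every linear market satisfies (U1), because $d_i(p)\le a_i/2$ implies $(Bp)_i>0$. Logit demand with an outside option satisfies (U2), and it satisfies Assumption 1 whenever $a_i<2d_i(0)$ for all $i$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) There are a least MEE $p^-$ and a greatest MEE $p^+$, and w.p.1*
$$p^-\le\liminf_{k\to\infty}p^k\le\limsup_{k\to\infty}p^k\le p^+ .$$

*(b) If (U1) or (U2) holds, and in particular in every linear market, there is a unique MEE $p^*$. W.p.1, $p^k\to p^*$ and $x_i^k\to x_i^*:=\phi_i^{-1}(p_i^*)$ for every $i$.*

Without noise, prices that start at an MEE stay there. Hence the bounds in (a) cannot be improved, and uniqueness is necessary for a limit that is independent of the start.

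In a linear market with $c=0$, any solution of $Bp=a/2$ with $0<p\le\bar p$ is the MEE. For two sellers this is CHK's candidate limit (22). Theorem 1 therefore contains their theorem without condition [D], and proves the convergence that their simulations suggested. It also identifies the limit when the caps exclude that candidate.

**Intuition and Intermediate Results.** Let $H_i^{k+1}=\tilde x_i^{k+1}-x_i^k$. Then
$$H_i^{k+1}=-\frac{G_i(p^k)+\varepsilon_i^{k+1}}{p_i^k}.\tag{2}$$
Apart from truncation, a seller that sells more than it forecast lowers its slope estimate and raises its price. Doing so can only raise its rivals' forecast errors. This order structure lets us study one seller at a time, on that seller's own clock.

First, sufficiently low prices produce positive forecast errors. As $p_i\downarrow c_i/2$, the forecast $f_i(p_i)$ tends to $-\infty$ if $c_i>0$, and it equals $a_i/2$ if $c_i=0$. Also, $d_i(p)$ is at least the demand obtained when all rivals charge zero. By Assumption 1, there are thus $r\in\mathcal P$ with $r<\bar p$, and $\delta_0>0$, such that
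$$G_i(p)\ge\delta_0\quad\text{whenever } p\in\mathcal P \text{ and } p_i\le r_i.\tag{3}$$

**Lemma 1.** *Under Assumptions 1 and 2, w.p.1, the sequence $\{x^k\}$ is bounded and the following hold for every $i$ and every rational $\xi>b_i$.*

*(a) If for some $\delta>0$ and all large $k$, $x_i^k>\xi$ implies $G_i(p^k)\ge\delta$, then $\limsup_kx_i^k\le\xi$.*

*(b) If for some $\delta>0$ and all large $k$, $x_i^k<\xi$ implies $G_i(p^k)\le-\delta$, then $\liminf_kx_i^k\ge\xi$.*

Call $p\in\mathcal P$ *low* if $G(p)\ge0$. Call it *high* if $G_i(p)\le0$ for every $i$ with $p_i<\bar p_i$. The MEEs are exactly the vectors that are both low and high.

**Lemma 2.** *Under Assumption 1, there are a greatest low vector $p^+$ and a least high vector $p^-$, and both are MEEs. Under (U1) or (U2), they coincide.*

**Proof of Theorem 1.** Fix a sample path on which Lemma 1 holds. Let $\ell=\liminf_kp^k$ and $u=\limsup_kp^k$, componentwise. Both belong to $\mathcal P$, because $\{x^k\}$ is bounded. We show that $u$ is low and $\ell$ is high.

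Suppose that $G_i(u)<0$. By continuity, and monotonicity in the rivals' prices, there are $\eta,\delta>0$ such that $G_i(p)\le-\delta$ for all $p\in\mathcal P$ with $p_i\ge u_i-\eta$ and $p\le u+\eta\mathbf 1$. Choose a rational $\xi>b_i$ with $u_i-\eta<\phi_i(\xi)<u_i$. For all large $k$ we have $p^k\le u+\eta\mathbf 1$, and then $x_i^k<\xi$ implies $G_i(p^k)\le-\delta$. Lemma 1(b) gives $u_i\le\phi_i(\xi)$, a contradiction.

Suppose next that $\ell_i<\bar p_i$ and $G_i(\ell)>0$. There are $\eta,\delta>0$ such that $G_i(p)\ge\delta$ for all $p\in\mathcal P$ with $p_i\le\ell_i+\eta$ and $p\ge\ell-\eta\mathbf 1$. Choose a rational $\xi>b_i$ with $\ell_i<\phi_i(\xi)<\ell_i+\eta$. For all large $k$ we have $p^k\ge\ell-\eta\mathbf 1$, and then $x_i^k>\xi$ implies $G_i(p^k)\ge\delta$. Lemma 1(a) gives $\ell_i\ge\phi_i(\xi)$, again a contradiction.

Lemma 2 now yields $p^-\le\ell\le u\le p^+$, and both parts follow. □

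### 4.2 The Case with Linear Demand

In this section the market is linear. Let $X=\operatorname{diag}(x^*)$ and $L=B-X$. Then $G(p^*)=-Lp^*$, so the MEE is unconstrained exactly when $Lp^*=0$.

**Market Response Hypothesis.** CHK ask whether a fitted monopoly model describes demand once rivals' reactions are included. They show that here it fails to do so for the reactions that learning produces. At an unconstrained MEE, however,
$$a_i-x_i^*\,tp_i^*=d_i(tp^*)\qquad\text{for all }t\ge0 .$$
Each seller has thus learned the demand it would face if every rival matched its price changes in proportion.

**Effects of Modeling Error on Profits.** This observation leads to efficiency. The hypotheses on costs in the next theorem hold automatically when $c=0$.

**Theorem 2.** *Consider a linear market with $c<\bar p$ and $d(c)>0$.*

*(a) The MEE satisfies $p^*>c$. For each $i$, the value $t=1$ uniquely maximizes $g_i(tp^*)$ subject to $c_i\le tp_i^*\le\bar p_i$.*

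*(b) No $q\in[c,\bar p]$ gives every seller more profit than $p^*$. If the market is connected, every $q\in[c,\bar p]$ other than $p^*$ gives some seller strictly less.*

*(c) Suppose that the market is connected and $p^*$ is unconstrained. There is $v>0$ with $v^TL=0$. With $\lambda_i=v_i/(p_i^*-c_i)$ and $\Lambda=\operatorname{diag}(\lambda)$,*
$$\sum_i\lambda_i\,[g_i(p^*)-g_i(q)]=(q-p^*)^T\Lambda B(q-p^*)>0\qquad\text{for all }q\ne p^*.\tag{4}$$
*If $c=0$ and $B$ is symmetric, one may take $\lambda=\mathbf 1$, so $p^*$ maximizes total revenue.*

The condition in (c) that $p^*$ be unconstrained holds if $B^{-1}$ exists and is nonnegative and $\bar p\ge B^{-1}a$. Indeed, (a) gives $d_i(p^*)\ge f_i(p_i^*)>0$, so $p^*<B^{-1}a\le\bar p$.

For two sellers with zero costs, the weights are $\lambda_1=|B_{21}|$ and $\lambda_2=|B_{12}|$. CHK's Proposition 2 found by direct calculation that the Nash equilibrium never Pareto dominates the MEE when both cross-price effects are positive. Theorem 2 shows that no price vector does. An individual seller may still prefer the Nash equilibrium, as that proposition shows.

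**Proof of Theorem 2.** (a) Let $\tau_i=(Bp^*)_i/p_i^*$. Since $G_i(p^*)=p_i^*(x_i^*-\tau_i)$, we have $\tau_i\le x_i^*$, with equality unless $p_i^*=\bar p_i$.

Suppose that $p_j^*\le c_j$ for some $j$. Let $i$ minimize $p_i^*/c_i$ among sellers with positive cost. Then $p_i^*\le c_i<\bar p_i$, and $p_j^*/p_i^*\ge c_j/c_i$ for all $j$. Hence
$$x_i^*=\tau_i\le (Bc)_i/c_i<a_i/c_i .$$
This gives $p_i^*=\phi_i(x_i^*)>c_i$, a contradiction. So $p^*>c$.

With $s=tp_i^*$,
$$g_i(tp^*)=(s-c_i)(a_i-x_i^*s)+(x_i^*-\tau_i)\,s(s-c_i).$$
The first term is uniquely maximized at $s=p_i^*$. The second vanishes unless $p_i^*=\bar p_i$, in which case it is also maximized over $[c_i,\bar p_i]$ at $p_i^*$.

(b) Let $t=\max_jq_j/p_j^*$, and let $I$ be the set of maximizers. For $i\in I$ we have $q\le tp^*$ and $q_i=tp_i^*\in[c_i,\bar p_i]$. Therefore
$$g_i(q)\le g_i(tp^*)\le g_i(p^*).$$
The second inequality is strict if $t\ne1$. If $t=1$ and $q\ne p^*$, connectedness gives $i\in I$ and $j\notin I$ with $B_{ij}<0$. Since $q_i=p_i^*>c_i$, the first inequality is strict for this $i$.

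(c) For large $\kappa$, the matrix $\kappa I_n-L$ is nonnegative and irreducible, and it has the positive eigenvector $p^*$ with eigenvalue $\kappa$. By the Perron–Frobenius theorem it has a positive left eigenvector $v$ with the same eigenvalue. Thus $v^TL=0$.

Let $m=p^*-c$, so that $\Lambda m=v$ and $d(p^*)=Xm$. The gradient of $\sum_i\lambda_ig_i$ at $p^*$ is
$$\Lambda d(p^*)-B^T\Lambda m=Xv-B^Tv=0 .$$
Since $\sum_i\lambda_ig_i$ is quadratic, the identity in (4) follows.

For any symmetric matrix $S$ and any vector $h$,
$$h^TSh=\sum_i\frac{(Sm)_i}{m_i}h_i^2-\sum_{i<j}S_{ij}m_im_j\Big(\frac{h_i}{m_i}-\frac{h_j}{m_j}\Big)^2.\tag{5}$$
The matrix $S=\Lambda B+B^T\Lambda$ has nonpositive off-diagonal entries, and
$$Sm=\Lambda[d(c)-d(p^*)]+Xv=\Lambda d(c)>0 .$$
By (5), $S$ is positive definite, which gives the inequality in (4). Finally, if $c=0$ and $B$ is symmetric, take $v=p^*$. □

**Speed of Convergence.** With step sizes of order $1/k$, weak mean reversion can make stochastic approximation slower than $k^{-1/2}$. That never happens here.

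**Theorem 3.** *Consider a linear market with $p^*<\bar p$, in which each seller uses a weighted estimator. Suppose that the noise vectors are identically distributed with covariance matrix $\Gamma$, and that $\varepsilon^{k+1}$ is independent of $\mathcal F^k$. Let $K$ be diagonal with $K_{ii}=a_i/(2(x_i^*)^2p_i^*)$. Then $\sqrt k\,(p^k-p^*)$ converges in distribution to $N(0,\Sigma)$, where*
$$\Sigma=\int_0^\infty e^{-t}\,e^{-tKL}\,K\Gamma K\,e^{-tL^TK}\,dt .$$
*Moreover, for every $i$,*
$$\frac{\Sigma_{ii}}{(p_i^*)^2}\le\max_j\frac{4\Gamma_{jj}}{a_j^2}.\tag{6}$$

The limit law does not depend on the weights $w_i$, so least squares and averaging agree even to this order. The bound (6) involves neither $n$ nor $B$. It holds with equality for a zero-cost monopolist, whose model is correct.

For least squares we can also bound the entire cost of learning.

**Theorem 4.** *Consider a connected linear market with $c=0$ and an unconstrained MEE, in which all sellers use least squares. Let $\lambda$ be as in Theorem 2(c), and let $R_i=M+\max_{0\le p\le\bar p}(d_i(p)-a_i/2)^2$. For every $T\ge1$,*
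$$\mathbb E\sum_{k=0}^{T-1}\sum_i\lambda_i\,[g_i(p^*)-g_i(p^k)]\ \le\ \sum_i\frac{\lambda_iR_i}{x_i^*}\left(1+\log\frac{T\bar p_i^{\,2}}{(p_i^0)^2}\right).$$

When $B$ is symmetric and $\lambda=\mathbf 1$, the left side is the revenue lost relative to a fully informed cartel.

The order $\log T$ is exact if the hypotheses of Theorem 3 also hold and $\Gamma\ne0$. By (4) and Fatou's lemma, $k$ times the expected loss at $p^k$ then has lower limit at least $\operatorname{tr}(\Lambda B\Sigma)>0$.

### 4.3 The Case with a Known Nonlinear Shape

Suppose that $c=0$ and $d_i(p)=D_i(h_i(p))$. Here $D_i$ is differentiable and strictly decreasing. The index $h_i$ is continuous, positively homogeneous of degree one, and nonincreasing in the rivals' prices. Suppose also that $sD_i(s)$ is maximized over $s\ge0$ at some $s_i>0$ with $D_i(s_i)>0$. Exponential demand $d_i(p)=\exp(\mu_i-(Bp)_i)$ is an example.

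Seller $i$ knows $D_i$, fits the monopoly model $D_i(\theta_ip_i)$, and charges $p_i^k=s_i/\theta_i^k$. Starting from $\theta_i^0\ge\underline\theta_i>0$, it uses the recursive Gauss–Newton update
$$\theta_i^{k+1}=\max\left\{\underline\theta_i,\ \theta_i^k+\gamma_i^k\,\frac{d_i^{k+1}-D_i(s_i)}{p_i^kD_i'(s_i)}\right\}.$$

**Proposition 1.** *In this setting, under Assumption 2, prices converge w.p.1 to a deterministic vector $p^*$. If $p_i^*<s_i/\underline\theta_i$ for all $i$, no $q\ge0$ gives every seller more revenue than $p^*$.*

## 5 Concluding Remarks

A seller that knows its intercept and estimates its slope ends up optimizing along the ray through the current price vector. In linear markets for substitutes this needs no symmetry, no common estimator, and no coordination of price bounds. Under the conditions of Theorem 2, it takes the sellers to their Pareto frontier.

The results have limits. Efficiency relies on a correct intercept or a correct demand shape; for logit markets with linear fitted models we prove only convergence. We do not claim that a seller that understood the market would keep using this rule. Complementary products, convergence when there are several MEEs, and joint estimation of intercept and slope are not settled here.

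## Appendix

**Lemma A–1** (Robbins and Siegmund 1971). *Let $Z^k,\beta^k,\kappa^k,D^k$ be finite, nonnegative, adapted random variables with*
$$\mathbb E[Z^{k+1}\mid\mathcal F^k]\le(1+\beta^k)Z^k+\kappa^k-D^k .$$
*W.p.1 on the event $\{\sum_k(\beta^k+\kappa^k)<\infty\}$, the sequence $Z^k$ has a finite limit and $\sum_kD^k<\infty$.*

**Proof of Lemma 1.** There are countably many pairs $(i,\xi)$, so we may fix one. We omit the subscript $i$ on scalar quantities and write $G^k=G_i(p^k)$. Since $y^k\le z^k\le x^k$, both versions of (1) satisfy
$$y^k+\gamma^kH^{k+1}\le y^{k+1}\le x^k+\gamma^kH^{k+1}.\tag{A–1}$$
We have $H^{k+1}=(a_i-d_i^{k+1})/p_i^k-x^k$ and $1/p_i^k\le2x^k/a_i$, and $d_i$ is bounded on $[0,\bar p]$. Together with (2), this gives, for a constant $C$,
$$\mathbb E[H^{k+1}\mid\mathcal F^k]=-G^k/p_i^k,\qquad \mathbb E[(H^{k+1})^2\mid\mathcal F^k]\le C(x^k)^2 .$$
We also use the inequality $(s+t)_+^2\le s_+^2+2s_+t+t^2$.

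*Part (a).* Let $Z^k=(x^k-\xi)_+^2=(y^k-\xi)_+^2$ and $U^k=2\gamma^k\sqrt{Z^k}\,G^k/p_i^k$. The upper bound in (A–1) and $(x^k)^2\le2Z^k+2\xi^2$ give
$$\mathbb E[Z^{k+1}\mid\mathcal F^k]\le\big(1+2C(\gamma^k)^2\big)Z^k+\big[2C\xi^2(\gamma^k)^2+(-U^k)_+\big]-(U^k)_+ .$$
On the event that the hypothesis of (a) holds,
$$U^k\ge2\delta\gamma^k\sqrt{Z^k}/\bar p_i\quad\text{for all large }k.\tag{A–2}$$
By Lemma A–1, w.p.1 on this event, $Z^k$ has a finite limit and $\sum_k\gamma^k\sqrt{Z^k}<\infty$. In particular $\{x^k\}$ is bounded, so $\inf_kp_i^k>0$. Assumption 2 then gives $\sum_k\gamma^k=\infty$, and the limit of $Z^k$ must be zero.

*Boundedness.* By (3), the hypothesis of (a) holds on every path when $\xi>\phi_i^{-1}(r_i)$. Hence, w.p.1, $\{x^k\}$ is bounded and $\sum_k\gamma^k=\infty$.

*Part (b).* Now let $Z^k=(\xi-y^k)_+^2$ and $U^k=-2\gamma^k\sqrt{Z^k}\,G^k/p_i^k$. The lower bound in (A–1) gives
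$$\mathbb E[Z^{k+1}\mid\mathcal F^k]\le Z^k+\big[C(\gamma^kx^k)^2+(-U^k)_+\big]-(U^k)_+ .$$
Since $\xi>b_i$, we have $Z^k>0$ exactly when $x^k<\xi$. The hypothesis of (b) therefore implies (A–2). Boundedness gives $\sum_k(\gamma^kx^k)^2<\infty$, so Lemma A–1 yields $Z^k\to0$ as before. □

**Proof of Lemma 2.** Each $G_i$ is nondecreasing in the rivals' prices. Hence the componentwise maximum of two low vectors is low, and the componentwise minimum of two high vectors is high. By (3), $r$ is low and every high vector exceeds $r$. Also, $\bar p$ is high.

Let $p^+$ maximize $\sum_ip_i$ over the compact set of low vectors in $[r,\bar p]$. Taking its maximum with any low vector shows that $p^+$ is the greatest low vector. If $G_i(p^+)>0$ and $p_i^+<\bar p_i$, a small increase in coordinate $i$ would keep it low. So $p^+$ is an MEE.

Likewise, let $p^-$ minimize $\sum_ip_i$ over the compact set of high vectors. It is the least high vector. If $G_i(p^-)<0$, a small decrease in coordinate $i$ would keep it high. So $p^-$ is an MEE, and $p^-\le p^+$.

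Suppose that $I=\{i:p_i^-<p_i^+\}$ is nonempty. For $i\in I$ we have $p_i^-<\bar p_i$, and therefore
$$d_i(p^-)=f_i(p_i^-)\le f_i(p_i^+)\le d_i(p^+).\tag{A–3}$$
Under (U1), let $t=\max_jp_j^+/p_j^->1$ be attained at $i\in I$. Since $d_i(p^-)=f_i(p_i^-)\le a_i/2$, we obtain $d_i(p^+)\le d_i(tp^-)<d_i(p^-)$. This contradicts (A–3).

Under (U2), note that $d_i(p^-)\le d_i(p^+)$ also for $i\notin I$, by Assumption 1. Summing over all sellers contradicts (U2). □

**Lemma A–2.** *Let the noise be as in Theorem 3, and let $A$ be a matrix with $\sup_{t\ge0}e^t\|e^{-tA}\|<\infty$. Let $\nu^k,A_k,K_k$ be adapted, with $A_k\to A$ and $K_k\to K$ w.p.1. Suppose that, on events $E^k\in\mathcal F^k$ that w.p.1 occur for all large $k$,*
$$\nu^{k+1}=\nu^k-\frac{A_k\nu^k-K_k\varepsilon^{k+1}}{k+1}.$$
*Then $\sqrt k\,\nu^k$ converges in distribution to $N(0,\Sigma)$, where $\Sigma=\int_0^\infty e^te^{-tA}K\Gamma K^Te^{-tA^T}dt$.*

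**Proof.** Use the inner product
$$\langle h,h'\rangle=\int_0^\infty e^{7t/4}(e^{-tA}h)^T(e^{-tA}h')\,dt$$
and its associated norms. Integration by parts gives $\langle Ah,h\rangle\ge\frac78\|h\|^2$. Hence, for a constant $C$,
$$\|I_n-A'/k\|^2\le1-\frac{3}{2k}+\frac{C}{k^2}\qquad\text{whenever }\|A'-A\|\le\tfrac18.\tag{A–4}$$
The value of $C$ may change below.

Let $\zeta^k$ solve the recursion with $A,K$ in place of $A_k,K_k$, starting from $\zeta^0=0$. Then
$$\zeta^k=\sum_{j=1}^kj^{-1}\Psi_{k,j}K\varepsilon^j,\qquad\Psi_{k,j}=\prod_{l=j+1}^k(I_n-A/l).$$
By (A–4), $\|\Psi_{k,j}\|\le C(j/k)^{3/4}$. The coefficient of $\varepsilon^j$ in $\sqrt k\,\zeta^k$ thus has norm at most $C(jk)^{-1/4}$. These norms tend to zero uniformly in $j$, and their squares have a bounded sum. Therefore $\mathbb E\|\zeta^k\|^2\le C/k$, and Lindeberg's condition holds.

For $s\in(0,1]$ we have $\Psi_{k,\lceil sk\rceil}\to s^A$. By dominated convergence, with bound $Cs^{-1/2}$, the covariance of $\sqrt k\,\zeta^k$ tends to
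$$\int_0^1s^{-2}s^AK\Gamma K^Ts^{A^T}ds=\Sigma .$$
So $\sqrt k\,\zeta^k$ has the stated limit law.

It remains to show that $\rho^k=\nu^k-\zeta^k$ satisfies $\sqrt k\,\rho^k\to0$ in probability. On $E^k$,
$$\rho^{k+1}=\Big(I_n-\frac{A_k}{k+1}\Big)\rho^k+\frac{(A-A_k)\zeta^k+(K_k-K)\varepsilon^{k+1}}{k+1}.$$
Fix $\eta\in(0,1/8]$, a large integer $k_0$, and $R>0$. For $k\ge k_0$, let $\Omega_k$ be the event that $\|\rho^{k_0}\|\le R$ and that, for all $k_0\le j<k$, the event $E^j$ occurs and $\|A_j-A\|,\|K_j-K\|\le\eta$. Let $\sigma_k=\mathbb E[\|\rho^k\|^2\mathbf 1_{\Omega_k}]$.

Since $\Omega_{k+1}\in\mathcal F^k$, the noise term is orthogonal to the other terms. To those terms apply (A–4) and
$$\|h+h'\|^2\le(1+\theta)\|h\|^2+(1+1/\theta)\|h'\|^2,\qquad\theta=\frac1{8(k+1)} .$$
This gives
$$\sigma_{k+1}\le\Big(1-\frac{5}{4(k+1)}\Big)\sigma_k+\frac{C\eta^2}{(k+1)^2},$$
where $C$ does not depend on $\eta$, $k_0$, or $R$. Consequently
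$$(k+1)\sigma_{k+1}-4C\eta^2\le\Big(1-\frac1{4k}\Big)\big(k\sigma_k-4C\eta^2\big),$$
so $\limsup_kk\sigma_k\le4C\eta^2$.

The probability of $\bigcap_k\Omega_k$ can be made arbitrarily close to 1 by choosing $k_0$ and then $R$ large. Markov's inequality now gives
$$\limsup_k\mathbb P(\sqrt k\,\|\rho^k\|>\delta)\le4C\eta^2/\delta^2\qquad\text{for every }\delta>0 .$$
Let $\eta\downarrow0$. □

**Proof of Theorem 3.** Since $p^*<\bar p$, we have $Lp^*=0$ and $x^*>b$. The matrix $-KL$ has nonnegative off-diagonal entries, so
$$e^{-tKL}\ge0,\qquad e^{-tKL}p^*=p^*\qquad\text{for all }t\ge0.\tag{A–5}$$
In particular $e^{-tKL}$ is bounded, and $A=I_n+KL$ satisfies the hypothesis of Lemma A–2.

By Theorem 1, w.p.1 the events $E^k=\{y^k>b\}$ occur for all large $k$. Also $(k+1)\gamma_i^k\to1$, because $w_i(p_i^k)\to w_i(p_i^*)>0$. On $E^k$,
$$y_i^{k+1}=y_i^k+\gamma_i^k\Big(\psi_i(x^k)-\frac{\varepsilon_i^{k+1}}{p_i^k}\Big),\qquad\psi_i(x)=\frac{(B\phi(x))_i}{\phi_i(x_i)}-x_i .$$
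Let $P=\operatorname{diag}(p^*)$ and $J=\operatorname{diag}(\phi_i'(x_i^*))$, so that $K=-JP^{-1}$. We have $\psi(x^*)=0$ and $\nabla\psi(x^*)=P^{-1}LJ-I_n$. Hence $J\,\nabla\psi(x^*)J^{-1}=-A$.

It follows that $\nu^k=J(y^k-x^*)$ obeys the recursion of Lemma A–2, with
$$A_k=-(k+1)\operatorname{diag}(\gamma^k)\,J\Big[\int_0^1\nabla\psi\big(x^*+s(x^k-x^*)\big)ds\Big]J^{-1}\to A,$$
$$K_k=-(k+1)\operatorname{diag}(\gamma^k)\,J\operatorname{diag}(p^k)^{-1}\to K .$$
Since $p_i^k-p_i^*=(1+o(1))\nu_i^k$ w.p.1, the limit law follows.

For (6), the inequality $x_j^*p_j^*\ge a_j/2$ gives $K_{jj}\le2p_j^*/a_j$. By (A–5) and Minkowski's inequality, the standard deviation of $(e^{-tKL}K\varepsilon^1)_i$ is at most
$$\sum_j(e^{-tKL})_{ij}\,p_j^*\,\frac{2\sqrt{\Gamma_{jj}}}{a_j}\le p_i^*\max_j\frac{2\sqrt{\Gamma_{jj}}}{a_j}.$$
Square this bound and integrate against $e^{-t}dt$. □

**Proof of Theorem 4.** Let $\Delta=p^k-p^*$. Fix $i$, and abbreviate $x=x_i^k$, $y=y_i^k$, $z=z_i^k$, $p=p_i^k$, $\gamma=\gamma_i^k$, and $H=H_i^{k+1}$. Define
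$$\Phi_i(s)=\int_{x_i^*}^s\Big(\frac{\max\{t,b_i\}}{x_i^*}-1\Big)dt,\qquad V_i^k=W_i^k\,\Phi_i(y_i^k).$$
On $[b_i,\infty)$ we have $\Phi_i(s)=(s-x_i^*)^2/(2x_i^*)$. On $(-\infty,b_i]$ the function is affine and nonincreasing. Hence $\Phi_i\ge0$, $\Phi_i(z)\le\Phi_i(y)$, and $\Phi_i$ has the same tangent at $z$ as at $x$. Using $px=p_i^*x_i^*=a_i/2$, we obtain
$$p\,\Phi_i'(z)=-\Delta_i,\qquad p^2\big[\Phi_i(z)+\Phi_i'(z)(x_i^*-z)\big]=-\tfrac12x_i^*\Delta_i^2.\tag{A–6}$$

Next,
$$\Phi_i(y_i^{k+1})\le\Phi_i(z)+\gamma\,\Phi_i'(z)(\tilde x_i^{k+1}-z)+\frac{\gamma^2H^2}{2x_i^*}.$$
If $z=x$, this holds because $y_i^{k+1}-z=\gamma H$ and $\Phi_i'$ is $1/x_i^*$-Lipschitz. If $z<x$, then $x=b_i$. The Taylor remainder is then $(y_i^{k+1}-b_i)_+^2/(2x_i^*)$, and (A–1) gives $y_i^{k+1}-b_i\le\gamma H$.

Multiply by $W_i^{k+1}=W_i^k+p^2$, and use $\gamma W_i^{k+1}=p^2$ and (A–6). The result is
$$V_i^{k+1}\le V_i^k-\tfrac12x_i^*\Delta_i^2-\Delta_i\,p\,(\tilde x_i^{k+1}-x_i^*)+\frac{\gamma(pH)^2}{2x_i^*}.$$
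Since $Lp^*=0$, we have $p(\tilde x_i^{k+1}-x_i^*)=(L\Delta)_i-\varepsilon_i^{k+1}$. By (2), $\mathbb E[(pH)^2\mid\mathcal F^k]\le R_i$. Thus $V^k=\sum_i\lambda_iV_i^k$ satisfies
$$\mathbb E[V^{k+1}\mid\mathcal F^k]\le V^k-\tfrac12\Delta^T\Lambda X\Delta-\Delta^T\Lambda L\Delta+\sum_i\frac{\lambda_iR_i\gamma_i^k}{2x_i^*}.$$

The matrix $S=\Lambda L+L^T\Lambda$ has nonpositive off-diagonal entries, and $Sp^*=\Lambda Lp^*+L^Tv=0$. By (5), with $m=p^*$, we get $\Delta^T\Lambda L\Delta\ge0$. Therefore
$$\tfrac12\Delta^T\Lambda X\Delta+\Delta^T\Lambda L\Delta\ge\tfrac12\Delta^T\Lambda B\Delta ,$$
and by (4) the right side is half the weighted loss at $p^k$.

Take expectations and sum over $k<T$, using $V^0=0$ and $V^T\ge0$. The theorem follows because
$$\sum_{k=0}^{T-1}\gamma_i^k\le1+\log\frac{W_i^T}{W_i^1}\le1+\log\frac{T\bar p_i^{\,2}}{(p_i^0)^2}.\qquad\square$$

**Proof of Proposition 1.** Optimality of $s_i$ gives $D_i'(s_i)=-D_i(s_i)/s_i$. Set
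$$a_i=2D_i(s_i),\qquad x_i^k=\theta_i^kD_i(s_i)/s_i,\qquad b_i=\underline\theta_iD_i(s_i)/s_i .$$
Then $p_i^k=a_i/(2x_i^k)$, and the update becomes
$$x_i^{k+1}=\max\big\{b_i,\ x_i^k+\gamma_i^kx_i^k(1-2d_i^{k+1}/a_i)\big\}.$$
This is (1) with $c=0$ and $z_i^k=x_i^k$.

Assumption 1 holds because $d_i(0)=D_i(0)>D_i(s_i)$. Condition (U1) holds because $d_i(p)\le a_i/2$ implies $h_i(p)\ge s_i>0$. Theorem 1 therefore gives convergence.

If $p^*<\bar p$, then $h_i(p^*)=s_i$ for all $i$. Given $q\ge0$, let $t=\max_jq_j/p_j^*$ be attained at $i$. Then
$$g_i(q)\le g_i(tp^*)=\frac{p_i^*}{s_i}\,ts_iD_i(ts_i)\le p_i^*D_i(s_i)=g_i(p^*).\qquad\square$$
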